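# The price of dimension for piecewise constant functions in changing environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dispersion makes it possible to optimize discontinuous functions online, even against a baseline that changes over time. For $\beta$-dispersed functions in $d$ dimensions, Balcan, Dick and Sharma bound the $s$-shifted regret by $\tilde O(\sqrt{sdT}+sT^{1-\beta})$ and show that this is nearly optimal for $d=1$. We determine the optimal regret in every dimension for piecewise constant functions on the unit ball whose pieces are cut out by polynomially many hyperplanes. For a fixed dispersion constant, up to logarithmic factors and the trivial bound $T$, it is
$$\min\{sD^{1/4}\sqrt T,\ \sqrt{sDT}\}+sT^{1-\beta},\qquad D=\min\{d,T^{1-\beta}\}.$$
Thus with few shifts the dimension enters through its fourth root, and dimensions beyond $T^{1-\beta}$ cost nothing. For $\beta=1/2$ the optimal static regret in unbounded dimension is $\tilde\Theta(T^{5/8})$. The lower bound uses one hyperplane per round, and the matching algorithm needs no knowledge of $s$ or $\beta$. We also find the optimal rate when the baseline uses a small pool of points.

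## 1 Introduction

In online optimization a player picks a point $\rho_t\in\mathcal C\subset\mathbb R^d$ in each of $T$ rounds, then sees a utility function $u_t$ and earns $u_t(\rho_t)$. When the environment changes, a natural baseline is the best sequence of points that is constant on each of $s$ time intervals. The gap to this baseline is the *shifting regret* [11]. In the *sparse* variant the baseline may use only $m$ distinct points [6].

In algorithm configuration, $\rho$ is a parameter vector and $u_t$ is typically discontinuous. Learning is still possible under *dispersion* [2, 3], which asks that only about $\epsilon T$ functions have a discontinuity in any ball of radius $\epsilon\ge T^{-\beta}$. Balcan, Dick and Sharma [1] obtain shifting regret $\tilde O(\sqrt{sdT}+sT^{1-\beta})$ and sparse regret $\tilde O(\sqrt{(md+s)T}+mT^{1-\beta})$. Their lower bound is one-dimensional, so it does not tell us the cost of tuning many parameters. We study this cost for piecewise constant utilities with linear boundaries. Such utilities arise in linear classification, sequence alignment and RNA folding [4].

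*Our results*: We determine the minimax sparse shifting regret for this class on the unit ball, up to logarithmic factors, in all parameters simultaneously (Theorems 4 and 9). For a fixed dispersion constant, the answer departs from the bound of [1] in three ways.

- The dimension is replaced by $D=\min\{d,T^{1-\beta}\}$.
- Static regret grows as $D^{1/4}$ rather than $D^{1/2}$.
- Regret grows linearly in $s$ until $s\approx\sqrt D$, even when the term $sT^{1-\beta}$ is negligible.

When $s\ge\sqrt d$ and $d\le T^{1-\beta}$, our lower bound shows that the bound of [1] is nearly optimal already for indicators of halfspaces.

The closest earlier bounds come from margin theory. The Perceptron bound [14] and the experts construction of [5] give static regret $\tilde O(\sqrt T/\epsilon+\epsilon T)$ for dispersed halfspaces. Bounds logarithmic in the margin [9, 13] and bounds for smoothed adversaries [10] depend on the full dimension. For $s=1$ and $\beta=1/2$, earlier work therefore places the minimax regret between $\Omega(\sqrt T)$ and $\tilde O(\min\{\sqrt{dT},T^{3/4}\})$. We show that it is $\tilde\Theta(\min\{d^{1/4}\sqrt T,T^{5/8}\})$.

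Our main tool is Lemma 7, a mistake bound in which the dimension is replaced by the largest number of hyperplanes through one point of the ball. Its proof combines a determinant potential, as in [7], with the classical Gram matrix test for intersecting hyperplanes in hyperbolic space [16]. The idea of experts that guess the mistake rounds comes from [5]. We aggregate our experts by chaining [8] with a quadratic offset [15]. Multiscale margin arguments appear in the statistical setting in [12].

*Overview*: Section 2 sets up the problem. Section 3 gives the algorithm and Section 4 its guarantee. Section 5 proves the matching lower bound. The appendices contain two counterexamples and the full proofs for Section 4.

## 2 Problem setup

Let $\mathcal C$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $T\ge2$. Write $\mathcal B(x,\epsilon)$ for a closed ball. In round $t$ the player draws $\rho_t\in\mathcal C$ and then observes $u_t:\mathcal C\to[0,1]$. The function may depend on the past, but not on the current draw.

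**Definition 1.** A *comparator* is a sequence $\rho_1^*,\dots,\rho_T^*\in\mathcal C$ that takes at most $m$ values and changes at most $s-1$ times. The *($m$-sparse, $s$-shifted) regret* is
$$\mathbb E\Big[\max_{\text{comparators}}\sum_{t=1}^T\big(u_t(\rho_t^*)-u_t(\rho_t)\big)\Big].$$

We assume $m=s=1$ (static regret) or $2\le m\le s\le T$. The case $m=s$ is the $s$-shifted regret.

**Definition 2.** A *test* is a function $\mathbf 1[\langle a,\rho\rangle\ge b]$ with $\|a\|=1$. A utility function is *$K$-linear* if it is presented with a list of at most $K$ tests whose outcomes determine its value.

**Definition 3.** Round $t$ *splits* a set if one of its tests is nonconstant on that set. Let $\Delta(\epsilon)$ be the largest number of rounds that split a single ball $\mathcal B(x,\epsilon)\subseteq\mathcal C$. For $\beta\in(0,1]$ and $\kappa\ge1$, the sequence is *$(\beta,\kappa)$-dispersed* if
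$$\mathbb E\,\Delta(\epsilon)\le\kappa\epsilon T\qquad\text{for all }\epsilon\in[T^{-\beta},1].$$

As in [2], we count splits of the partition. For $K=1$, with no test listed for a constant function, this is exactly the count of non-Lipschitz functions used in [1]. The factor $\kappa$ is hidden there in soft-O notation. We keep it explicit because it may depend on $d$ in applications.

Throughout, set $k=\kappa T^{1-\beta}$, $D=\min\{d,k\}$, and
$$\mathcal R=\min\Big\{T,\ \ \sqrt{sT}+\min\big\{mD^{1/4}\sqrt{\kappa T},\ \sqrt{mDT}\big\}+mk\Big\}.\tag{1}$$

## 3 An online algorithm with low shifting regret

The share forecasters of [1] start from the uniform distribution on $\mathcal C$. In high dimension this can cause linear regret even on very simple sequences (Appendix A). We instead use experts that build their points from the normals of earlier tests.

An expert is specified by *advice* $\xi$, which is a set of records of two kinds.

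- A *shift record* is a pair $(t,i)\in[T]^2$.
- A *coordinate record* is a tuple $(t,i,j,c)\in[T]^2\times[K]\times\Gamma$, where $\Gamma=[-1,1]\cap\frac1{2T^2}\mathbb Z$.

> **Algorithm 1: Projection Expert**
>
> Input: advice $\xi$, read in lexicographic order.
>
> 1. For each slot $i\in[T]$, set $x_i=0$ and $V_i=\{0\}$. Make slot 1 the active slot.
> 2. For $t=1,\dots,T$:
>    1. For each shift record $(t,i)\in\xi$, make $i$ the active slot.
>    2. Play the point of the active slot and observe $u_t$.
>    3. For each coordinate record $(t,i,j,c)\in\xi$, take the normal of the $j$-th test of $u_t$. Let $v$ be its component orthogonal to $V_i$, scaled to unit length. Set $x_i\leftarrow x_i+cv$ and $V_i\leftarrow V_i+\operatorname{span}(v)$. Skip the record if $v$ is undefined or the new point would leave $\mathcal C$.

There are $Q\le6KT^4$ possible records. Give advice the prior $\pi(\xi)\propto Q^{-|\xi|}$. The normalizing constant is $(1+1/Q)^Q\le e$, so
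$$\ln\frac1{\pi(\xi)}\le\Lambda(1+|\xi|),\qquad\Lambda:=\ln(6KT^4).\tag{2}$$

Longer advice can imitate a comparator more accurately. To use all accuracies at once, we arrange the experts in a tree of depth $J=\lceil\frac12\log_2T\rceil$. A node $\nu$ of depth $j$ is a tuple $(\xi_1,\dots,\xi_j)$, and its children $\nu\xi$ append one more advice set. The node's own expert uses $\xi_j$, and the root's expert uses empty advice. Put $\lambda_j=2^{j-J}$, so that $\lambda_0\le T^{-1/2}<\lambda_1$ and $\lambda_J=1$.

> **Algorithm 2: Chained Projection Forecaster**
>
> Input: $T$ and $K$.
>
> 1. At each internal node $\nu$, set $w_1^\nu(\xi)=\pi(\xi)$.
> 2. For $t=1,\dots,T$:
>    1. At each leaf, let $p_t^\nu$ be the point mass at its expert's point. At each internal node, let $p_t^\nu$ be the mixture of the $p_t^{\nu\xi}$ with weights proportional to $w_t^\nu(\xi)$.
>    2. Draw $\rho_t$ from the root's distribution and observe $u_t$.
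>    3. Let $x_t^\nu$ be the payoff of the expert of $\nu$, and let $y_t^\nu$ be the mean of $u_t$ under $p_t^\nu$. At each node of depth $j<J$, set
> $$\phi_t^\nu(y)=y-\lambda_j(y-x_t^\nu)^2,\qquad w_{t+1}^\nu(\xi)=w_t^\nu(\xi)\exp\Big(\tfrac{\lambda_j}{2}\,\phi_t^\nu(y_t^{\nu\xi})\Big).$$

The algorithm uses none of $m,s,\beta,\kappa$. It takes exponential time, and its purpose is to show that our lower bound is tight.

## 4 Analysis of the algorithm

### 4.1 Regret bounds

**Theorem 4.** *On $(\beta,\kappa)$-dispersed sequences of $K$-linear functions, the ($m$-sparse, $s$-shifted) regret of Algorithm 2 is $O(\mathcal R\log(KT)\log^3T)$, with an absolute implied constant.*

Theorem 9 gives a lower bound of $\Omega(\mathcal R)$. Substituting $\beta=1/2$, the typical value in [1, 2], into (1) yields the following.

**Corollary 5.** *Let $\beta=1/2$, $\kappa=O(1)$, $K\le T^{O(1)}$ and $D=\min\{d,\sqrt T\}$. Up to logarithmic factors, the minimax $s$-shifted regret is as follows.*

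| Number of shifts | Any dimension | When $d\ge\sqrt T$ |
|---|---|---|
| $1\le s\le\sqrt D$ | $sD^{1/4}\sqrt T$ | $sT^{5/8}$ |
| $\sqrt D\le s\le D$ | $\sqrt{sDT}$ | $\sqrt s\,T^{3/4}$ |
| $s\ge D$ | $\min\{s\sqrt T,T\}$ | $T$ |

### 4.2 Proof outline and insights

We state the three steps here and prove them in Appendix B. Fix a realized sequence of functions and a comparator. Let $M(\xi)$ count the rounds in which the expert with advice $\xi$ and the comparator receive different payoffs.

The first step reduces regret to a tradeoff between $M(\xi)$ and the length of the advice.

**Lemma 6.** *Algorithm 2 satisfies*
$$\sum_tu_t(\rho_t^*)-\sum_ty_t^{\rm root}\le2\sqrt T+4\Lambda\sum_{j=1}^J\min_\xi\Big(\lambda_jM(\xi)+\frac{1+|\xi|}{\lambda_j}\Big).$$

To imitate a point $z$, an expert plays its projection onto the span of some selected normals. Whenever the projection is too inaccurate for a test, that test's normal is selected. The second step bounds the number of selections.

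**Lemma 7.** *Let $\epsilon\in(0,1]$ and $\|z\|\le1-\epsilon$. For $i\in[N]$, let $H_i=\{x:\langle a_i,x\rangle=b_i\}$ with $\|a_i\|=1$, and let $\mu_i$ be the distance from $z$ to $H_i$. Let $z_i$ be the orthogonal projection of $z$ onto $\operatorname{span}(a_1,\dots,a_i)$, with $z_0=0$. Suppose that*
$$|\langle a_i,z-z_{i-1}\rangle|\ge\mu_i/2\ge\epsilon/2\qquad\text{for all }i,$$
*and that no interior point of $\mathcal C$ lies on more than $q$ of the $H_i$. Then*
$$N\le\min\big\{d,\ 4/\epsilon^2,\ 25(q+1)\log_2^2(2/\epsilon)\big\}.$$

The third bound is the reason the dimension saturates. Its proof uses a weighted version of the matrix $P$ with entries $\langle a_i,a_j\rangle-b_ib_j$. A principal minor of $P$ is positive only if the corresponding hyperplanes meet inside the ball. Hence only minors of order at most $q$ contribute positively to $\det(I+P)$. On the other hand, a long run of selections makes this determinant exponentially large.

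The third step turns the selections into advice.

**Lemma 8.** *For $\epsilon\in[1/T,1]$, let $N(\epsilon)=\min\{d,\ 4/\epsilon^2,\ 25(\Delta(\epsilon)+1)\log_2^2(2T)\}$. There is advice $\xi$ with*
$$|\xi|\le s+mN(\epsilon)\qquad\text{and}\qquad M(\xi)\le m\big(\Delta(\epsilon)+N(\epsilon)\big).$$

Theorem 4 follows by choosing $\epsilon$ separately for each $\lambda_j$.

## 5 Lower bounds

Dispersion limits the discontinuities in each region of space, regardless of when they occur. A $D$-dimensional cube in $\mathcal C$ has side about $D^{-1/2}$, so we can separate its opposite faces in only about $\kappa T/\sqrt D$ rounds. Each new comparator point can use a new cube with a fresh budget, until the rounds run out. Since hyperplanes extend across the whole domain, the cubes must be placed so that their hyperplanes do not accumulate elsewhere. We achieve this by tilting all normals towards one shared coordinate.

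**Theorem 9.** *There is an absolute constant $c>0$ with the following property. For all $T,d,m,s,\beta,\kappa$ and every online algorithm, some fixed $(\beta,\kappa)$-dispersed sequence of $1$-linear functions forces ($m$-sparse, $s$-shifted) regret at least $c\mathcal R$.*

*Proof.* A *random round* with test $\chi$ has utility $\chi$ or $1-\chi$, according to a fresh fair coin. Every algorithm earns $1/2$ in expectation in such a round. All unused rounds have zero utility and no tests. We use two facts.

- **(a)** Suppose two points receive opposite outcomes from the test in each of $n$ random rounds. By Khintchine's inequality, the better of the two earns at least $n/2+\sqrt{n/8}$ in expectation.
- **(b)** Among tests with a common unit normal and thresholds at least $\delta$ apart, at most $1+\lfloor2\epsilon/\delta\rfloor\le\max\{1,4\epsilon/\delta\}$ split a given ball of radius $\epsilon$.

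We give one construction for each term of (1). For every outcome of the coins and every $\epsilon\in(0,1]$, each construction satisfies
$$\Delta(\epsilon)\le\max\{k,\kappa\epsilon T\}.\tag{3}$$
This implies $(\beta,\kappa)$-dispersion. It therefore suffices to bound the regret in expectation over the coins and then fix an outcome. Write the coordinates of $\rho$ as $\rho^{(0)},\dots,\rho^{(d-1)}$.

*The term $\sqrt{sT}$.* This construction and the next adapt the one-dimensional ideas of [1]. Let $n=\lfloor T/2\rfloor$, and play $n$ random rounds with tests $\rho^{(0)}\ge-1+2i/n$ for $i\in[n]$. The spacing is at least $4/T$, so (b) gives (3).

Divide these rounds into $s'=\min\{s,n\}$ consecutive blocks, each of length at least $n/(2s')$. In each block, compare with the better of the points $(\pm1,0,\dots,0)$. By (a), the regret is at least $\sqrt{s'n}/4\ge\sqrt{sT}/12$.

*The term $mk$.* Let $n=\lfloor\min\{k,T/(8m)\}\rfloor$. If $n=0$, then $T<8m\le8s$, and the first construction already gives regret $\Omega(T)$.

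Otherwise play $m$ phases of $n$ random rounds. Phase $i$ starts with the interval $[\frac{2i-2}{2m},\frac{2i-1}{2m}]$. Each round tests $\rho^{(0)}$ against the midpoint of the current interval, and the interval is then replaced by its rewarded half. A point on the first axis in the interior of the final interval earns $1$ throughout the phase. The regret is therefore at least $mn/2\ge\min\{mk,T\}/32$.

Thresholds from different phases are at least $1/(2m)$ apart. By (b), a ball of radius $\epsilon$ is split in at most $\max\{1,8m\epsilon\}$ phases. Multiplying by $n$ gives (3).

*The term $Z:=\min\{mD^{1/4}\sqrt{\kappa T},\sqrt{mDT}\}$.* If $D<2$, then $Z\le\sqrt{2sT}$ and the first construction suffices. Otherwise set
$$p=\lfloor D\rfloor-1,\qquad w=\frac12\min\Big\{\frac1{\sqrt p},\frac1m\Big\},\qquad\bar n=\frac1p\min\Big\{\frac{\kappa Tw}6,\frac Tm\Big\}.$$
Since $\kappa\ge1$, we have $p\bar n\ge\frac1{12}\min\{\kappa T/\sqrt p,\ T/m\}$. Together with $p\ge D/3$, this gives
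$$mp\sqrt{\bar n}\ge Z/6.\tag{4}$$
If $\bar n<1$, then $Z\le6mp\le6mk$, and the second construction gives $\Omega(\min\{T,Z\})$. So assume $n:=\lfloor\bar n\rfloor\ge1$.

Play $m$ phases. Phase $i$ has one random round for each of the tests
$$\rho^{(0)}+\rho^{(j)}\ge\frac i{2m}+\frac{wl}n,\qquad j\in[p],\ l\in[n].$$
This uses $mpn\le T$ rounds and $p+1\le d$ coordinates.

Fix $j$. Because $w\le1/(2m)$, the thresholds for $j$ from all phases are at least $w/n$ apart. After the normal is scaled to unit length, they are at least $w/(\sqrt2n)$ apart. Applying (b) to each $j$ gives
$$\Delta(\epsilon)\le p\max\{1,6\epsilon n/w\}\le\max\{k,\kappa\epsilon T\}.$$

In phase $i$, consider the points with $\rho^{(0)}=i/(2m)$, with $\rho^{(j)}\in\{0,w\}$ for $j\in[p]$, and with all other coordinates zero. They lie in $\mathcal C$, since their squared norm is at most $1/4+pw^2\le1/2$. Choosing $\rho^{(j)}=w$ passes all $n$ tests of this phase that involve $j$, and choosing $0$ fails them all. Neither choice affects the other tests. Optimizing each coordinate separately and using (a) and (4), the regret is at least
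$$mp\sqrt{n/8}\ge mp\sqrt{\bar n}/4\ge Z/24.$$

For each of the three terms we have forced a constant fraction of its minimum with $T$. The largest of these bounds is $\Omega(\mathcal R)$. $\square$

**Remark.** The definition in [1] asks for dispersion of every prefix. To meet it, put $T$ zero rounds in front of the construction. For $T<t\le2T$ and $\epsilon\ge t^{-\beta}$, the right side of (3) is at most $\kappa\epsilon t$. Doubling the horizon changes $\mathcal R$ by a factor of at most $2$.

## 6 Discussion and open problems

For linear boundaries, dispersion controls both the loss from perturbing a point and the number of directions that matter. The rate (1) shows how these effects interact with shifts.

We have not determined the logarithmic factors, and we do not know what regret is achievable in polynomial time. The determinant argument uses both the Euclidean ball and the flatness of the boundaries. It would be interesting to know whether the dimension also saturates for other convex domains, for polynomial boundaries, or for the piecewise concave functions considered in [1].

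# Appendix

## A Counterexamples

The first example shows that no tuning of the share forecasters achieves Theorem 4.

**Lemma 10.** *Let $d\ge T\ge8$. There is a $(1,1)$-dispersed sequence of $1$-linear functions on which Fixed Share EF and Generalized Share EF of [1] have static regret $\Omega(T)$, for every step size in $(0,1]$ and all mixing parameters.*

*Proof.* Let $n=\lfloor T/8\rfloor$. For $t\le n$ use $u_t(\rho)=\mathbf 1[\rho^{(0)}\ge\frac12+\frac t{2n}]$, and use zero afterwards. Fact (b) of Section 5 gives dispersion, and the point $(1,0,\dots,0)$ earns $n$.

Both algorithms start from the uniform density. An exponential update multiplies the normalized density by at most $e$, and the result is then mixed with earlier densities. By induction, the density in round $t$ is at most $e^{t-1}$ times the uniform one.

The cap $\{\rho\in\mathcal C:\rho^{(0)}\ge1/2\}$ lies in a ball of radius $\sqrt3/2$, so its uniform measure is at most $(3/4)^{d/2}\le e^{-d/8}$. Each of the first $n$ rounds therefore yields expected payoff at most $1/e$. $\square$

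Algorithm 2 has regret $\tilde O(\sqrt T)$ on this sequence. The second example shows that some bound on $K$ is needed: with exponentially many tests, the rate $\sqrt{dT}$ returns.

**Lemma 11.** *If $T\ge128$ and $2\le K\le e^{d/8}$, then $(1,1)$-dispersed sequences of $K$-linear functions can force static regret $\Omega(\min\{T,\sqrt{T\log K}\})$.*

*Proof.* Let $n=\lfloor T/128\rfloor$ and $p=\min\{n,\lfloor\log_2K\rfloor\}$. A cap of angular radius $60^\circ$ covers at most an $e^{-d/8}$ fraction of the unit sphere. Hence we can greedily choose unit vectors $a_\omega$, for $\omega\in\{0,1\}^p$, at pairwise distance at least $1$.

Round $t\le n$ has the tests $\langle a_\omega,\rho\rangle\ge\frac{31}{32}+\frac t{32n}$, and later rounds are zero. A point of $\mathcal C$ that passes a test for $\omega$ is within $1/4$ of $a_\omega$. So a ball in $\mathcal C$ of radius $\epsilon<1/4$ is split by tests for at most one $\omega$, and (b) bounds the count by $\max\{1,\epsilon T\}$. For larger balls the count is at most $n\le\epsilon T$.

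Divide the $n$ rounds into $p$ blocks, each of length at least $n/(2p)$. In each round of block $j$, draw a fair bit. A point earns $1$ if it passes a test whose index $\omega$ has $\omega_j$ equal to that bit, and earns $0$ otherwise. Any algorithm earns at most $n/2$ in expectation. By (a), the best $a_\omega$ earns at least $n/2+\sqrt{pn}/4$ in expectation. $\square$

## B Analysis of the algorithm

**Proof of Lemma 6.** Fix a node $\nu$ of depth $j<J$, and put $\eta=\lambda_j/2$. Since $\lambda_j\le1/2$, the function $\phi=\phi_t^\nu$ has $|\phi'|\le2$ on $[0,1]$, and $\phi''=-2\lambda_j$. Therefore
$$(e^{\eta\phi})''=\eta e^{\eta\phi}\big(\phi''+\eta(\phi')^2\big)\le0.$$
The number $y_t^\nu$ is the weighted mean of the $y_t^{\nu\xi}$. By Jensen's inequality, the total weight at $\nu$ grows in round $t$ by a factor of at most $e^{\eta\phi_t^\nu(y_t^\nu)}$. Comparing the final total weight with the weight of one child and using (2),
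$$\sum_t\phi_t^\nu(y_t^\nu)\ge\sum_t\phi_t^\nu(y_t^{\nu\xi})-\frac{2\Lambda(1+|\xi|)}{\lambda_j}.\tag{5}$$

Now fix any $\xi_1,\dots,\xi_J$, and let $\xi_0=\emptyset$. Write $x_t^j,y_t^j$ for the values at the node $(\xi_1,\dots,\xi_j)$, and set
$$\Phi_j=\sum_t\big(y_t^j-\lambda_j(y_t^j-x_t^j)^2\big).$$
Since $\lambda_{j+1}=2\lambda_j$,
$$\lambda_j(y_t^{j+1}-x_t^j)^2\le\lambda_{j+1}(y_t^{j+1}-x_t^{j+1})^2+\lambda_{j+1}(x_t^{j+1}-x_t^j)^2.$$
Also $\sum_t(x_t^{j+1}-x_t^j)^2\le M(\xi_j)+M(\xi_{j+1})$. Thus (5) gives
$$\Phi_j\ge\Phi_{j+1}-\lambda_{j+1}\big(M(\xi_j)+M(\xi_{j+1})\big)-\frac{4\Lambda(1+|\xi_{j+1}|)}{\lambda_{j+1}}.$$

At the two ends, $\Phi_0\le\sum_ty_t^{\rm root}$ and $\Phi_J=\sum_tx_t^J\ge\sum_tu_t(\rho_t^*)-M(\xi_J)$. Sum the inequalities over $j$. The term $M(\xi_0)\le T$ has coefficient $\lambda_1\le2/\sqrt T$. For $j\ge1$, the total coefficient of $M(\xi_j)$ is at most $3\lambda_j$. Minimizing over each $\xi_j$ proves the lemma. $\square$

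**Proof of Lemma 7.** The vector $z-z_{i-1}$ is orthogonal to $a_1,\dots,a_{i-1}$ but not to $a_i$. So the normals are linearly independent, and $N\le d$.

Let $v_1,\dots,v_N$ be their Gram–Schmidt orthonormalization. Put $r_i=\langle a_i,v_i\rangle\in(0,1]$ and $c_i=\langle z,v_i\rangle$. Then $\langle a_i,z-z_{i-1}\rangle=r_ic_i$, so
$$r_i|c_i|\ge\mu_i/2\ge\epsilon/2.\tag{6}$$
Since $\sum_ic_i^2\le1$, it follows that $N\le4/\epsilon^2$.

For the third bound, let $\ell=\log_2(2/\epsilon)$ and $h_i=1-\|z_i\|^2$. We have $h_i=h_{i-1}-c_i^2$ and $h_i\in[\epsilon,1]$. Group the indices $i\in[N]$ according to the interval $(h,2h]$ that contains $h_i$, where $h\in\{\frac12,\frac14,\dots\}$. There are at most $\ell$ nonempty groups. Each consists of consecutive indices and has $h\ge\epsilon/2$.

Fix a group, remove its first index, and call the remaining set $U$. Let $n=|U|$ and assume $n\ge1$. Put $y=z_{\max U}$. Then
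$$\sum_{i\in U}c_i^2\le h,\qquad\|y\|^2\le1-h,\qquad\langle a_i,y\rangle=\langle a_i,z\rangle\quad(i\in U).\tag{7}$$

Set $w_i=\sqrt{h/(2n)}/\mu_i$. Let $A$ be the matrix with rows $w_ia_i^\top$ and let $\mathbf b$ be the vector with entries $w_ib_i$, for $i\in U$. By (7), $\|Ay-\mathbf b\|^2=h/2$. Define
$$G=AA^\top,\qquad P=G-\mathbf b\mathbf b^\top.$$
We bound $\det(I+P)$ from both sides.

*Lower bound*: By the matrix determinant lemma,
$$\det(I+P)=\det(I+G)\,\big(1-\mathbf b^\top(I+G)^{-1}\mathbf b\big).$$
The ridge regression identity, evaluated at $x=y$, gives
$$\mathbf b^\top(I+G)^{-1}\mathbf b=\min_x\big(\|x\|^2+\|Ax-\mathbf b\|^2\big)\le1-h/2.$$

Next, $I+G$ is the Gram matrix of the vectors $(w_ia_i,\mathbf e_i)$, where the $\mathbf e_i$ form the standard basis of $\mathbb R^U$. The orthonormal vectors $(v_i,0)$ and $(0,\mathbf e_i)$ are orthogonal to all earlier vectors in this list. So the $i$-th vector has squared distance at least $1+w_i^2r_i^2$ from the span of the earlier ones. By (6),
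$$\det(I+G)\ge\prod_{i\in U}(1+w_i^2r_i^2)\ge\prod_{i\in U}\Big(1+\frac h{8nc_i^2}\Big)\ge\Big(\frac98\Big)^n.$$
The last step uses (7) and Jensen's inequality for the convex decreasing function $x\mapsto\ln(1+h/(8nx))$. Hence
$$\det(I+P)\ge\frac h2\Big(\frac98\Big)^n\ge\frac\epsilon4\Big(\frac98\Big)^n.\tag{8}$$

*Upper bound*: Expand in principal minors, $\det(I+P)=\sum_{S\subseteq U}\det P_S$, where the empty minor is $1$. For nonempty $S$ the matrix $G_S$ is positive definite, and
$$\det P_S=\det G_S\,\big(1-\mathbf b_S^\top G_S^{-1}\mathbf b_S\big).$$
The number $\mathbf b_S^\top G_S^{-1}\mathbf b_S$ is the least squared norm of a point of $\bigcap_{i\in S}H_i$.

If $|S|>q$, this number is at least $1$ by hypothesis, so $\det P_S\le0$. For the remaining sets, Hadamard's inequality gives
$$\det P_S\le\det G_S\le\prod_{i\in S}w_i^2\le(n\epsilon^2)^{-|S|}.$$
Therefore
$$\det(I+P)\le\sum_{j\le q}\binom nj(n\epsilon^2)^{-j}\le e\,\epsilon^{-2q}.\tag{9}$$

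*Combining the bounds*: From (8) and (9),
$$(9/8)^n\le4e\,\epsilon^{-2q-1}\le(2/\epsilon)^{2q+4}.$$
Since $\log_2(9/8)>1/6$, we get $n\le(12q+24)\ell$. So every group has at most $25(q+1)\ell$ indices, and $N\le25(q+1)\ell^2$. $\square$

**Proof of Lemma 8.** Give each distinct comparator point its own slot, and use at most $s$ shift records to follow the comparator's schedule.

Fix one such point $\rho^*$ and put $z=(1-\epsilon)\rho^*$. The ball $\mathcal B(z,\epsilon)$ lies in $\mathcal C$ and contains $\rho^*$. Call a round *clear* if it does not split this ball. At most $\Delta(\epsilon)$ rounds are not clear. In a clear round, $u_t(z)=u_t(\rho^*)$, and the hyperplane of every test has distance $\mu\ge\epsilon$ from $z$.

Scan the clear rounds in order. Let $\bar z$ be the projection of $z$ onto the slot's current subspace. If some test of the round has $|\langle a,z-\bar z\rangle|\ge\mu/2$, *select* exactly one such test. Its normal lies outside the current subspace, so the vector $v$ of Algorithm 1 is defined. Write a coordinate record for this test, with $c$ equal to $\langle z,v\rangle$ rounded towards zero in $\Gamma$.

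Rounding towards zero keeps the norm of the slot's point $x$ at most $\|z\|$, so no record is skipped. The rounding errors lie in orthogonal directions, so
$$\|x-\bar z\|\le\sqrt T/(2T^2)\le\epsilon/2.$$
In a clear round with no selection, every test therefore satisfies $|\langle a,z-x\rangle|<\mu/2+\epsilon/2\le\mu$. Thus $x$ and $z$ have the same test outcomes, and $u_t(x)=u_t(\rho^*)$.

It remains to count the selections. The selected hyperplanes come from distinct rounds. Any interior point $y$ of $\mathcal C$ is also an interior point of the ball $\mathcal B((1-\epsilon)y,\epsilon)\subseteq\mathcal C$, and every hyperplane through $y$ splits this ball. So Lemma 7 applies with $q=\Delta(\epsilon)$, and there are at most $N(\epsilon)$ selections. Summing over the slots proves both claims. $\square$

**Proof of Theorem 4.** For $\lambda\in[T^{-1/2},1]$, define
$$F(\lambda)=\max_{\text{comparators}}\ \min_\xi\Big(\lambda M(\xi)+\frac{1+|\xi|}\lambda\Big).$$
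Since $u_t$ does not depend on the current draw, $\mathbb E\,u_t(\rho_t)=\mathbb E\,y_t^{\rm root}$. By Lemma 6, the regret is at most
$$2\sqrt T+4\Lambda\sum_{j=1}^J\mathbb EF(\lambda_j).\tag{10}$$

Empty advice gives $F(\lambda)\le\lambda T+1/\lambda\le2\lambda T$. For $\epsilon\in[T^{-\beta},1]$, Lemma 8 and dispersion give
$$\mathbb EF(\lambda)\le\lambda m\kappa\epsilon T+\frac{2\big(s+m\,\mathbb EN(\epsilon)\big)}\lambda.$$

We use two values of $\epsilon$. For $\epsilon=T^{-\beta}$ we have $\mathbb EN(\epsilon)\le50D\log_2^2(2T)$, so
$$\mathbb EF(\lambda)\le mk+\frac{2s}\lambda+\frac{100\,mD\log_2^2(2T)}\lambda.$$
For $\epsilon=\max\{T^{-\beta},(\lambda^2\kappa T)^{-1/3}\}\le1$, the bound $N(\epsilon)\le4/\epsilon^2$ gives
$$\mathbb EF(\lambda)\le mk+\frac{2s}\lambda+9m\lambda^{1/3}(\kappa T)^{2/3}.$$

Let $X=\min\{mD/\lambda,\ m\lambda^{1/3}(\kappa T)^{2/3}\}$. Taking the best of the three estimates,
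$$\mathbb EF(\lambda)\le O(\log^2T)\,\big(mk+\min\{\lambda T,s/\lambda\}+\min\{\lambda T,X\}\big).$$

A minimum is at most any weighted geometric mean of its arguments. Hence $\min\{\lambda T,s/\lambda\}\le\sqrt{sT}$ and $\min\{\lambda T,X\}\le\sqrt{mDT}$, and also
$$X\le m\,(D/\lambda)^{1/4}\big(\lambda^{1/3}(\kappa T)^{2/3}\big)^{3/4}=mD^{1/4}\sqrt{\kappa T}.$$

These bounds do not depend on $\lambda$. Substitute them into (10), with $J=O(\log T)$ and $\Lambda=O(\log(KT))$. Since the regret never exceeds $T$, the theorem follows. $\square$
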